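# Sharp limits of posterior contraction for empirical Bayes priors tuned without the forward operator in an elliptic inverse problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $u$ from $(-\Delta+q)^{-1}u$ observed in white noise on a torus of dimension at most three. As in the method of Jia, Peng and Gao, the posterior is computed with the true potential $q$, but the prior is selected from the data without it. We also allow the selection to use an approximation of $q$ of given accuracy.

For potentials in a Sobolev ball of order $k\ge2$, we determine up to constants which contraction rates over Sobolev balls can be attained simultaneously by such data-dependent Gaussian priors, with arbitrary mean and covariance. Minimax adaptation to all regularities up to $B$, by Gaussian or by log-concave priors, is possible if and only if $B\le k$ or the approximation of $q$ is essentially as accurate as the minimax rate at $B$.

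For smooth potentials, every Gaussian rule that ignores $q$ and adapts to self-similar signals has no polynomial contraction rate at a Baire generic pair $(q,u)$. So no such rule can dispense with the self-similarity condition. We show that the condition can be weakened to a polynomial lower bound on the tails of the signal, and dropped for a prior with exponential tails. In both cases the rate is exactly minimax.

## 1. Introduction

The accuracy of a Bayesian solution of an inverse problem depends on the regularity of the prior, which usually has to be learned from the data. The marginal likelihood is the standard tool for this. When the forward operator and the prior covariance have no common eigenbasis it is expensive, and one would like to tune the prior in a simpler model. This paper determines what is lost by doing so.

We work in the setting of Example 1 of Jia, Peng and Gao [10], with period $2\pi$ in place of $1$. Let $h\le3$, and let $H$ be the space of real functions in $L^2(\mathbb T^h)$ with mean zero. For a potential $q\ge0$ put
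$$\mathcal A_0=-\Delta,\qquad \mathcal M_qv=qv-\textstyle\int qv,\qquad \mathcal A_q=\mathcal A_0+\mathcal M_q,\qquad \mathcal T_q=\mathcal A_q^{-1}.$$
The data are
$$d=m+n^{-1/2}\eta,\qquad m=\mathcal T_qu^\dagger,\tag{1.1}$$
where $\eta$ is white noise on $H$. We call $u^\dagger$ the truth and $m$ the signal. A prior $\mu^0$ gives the posterior
$$\mu_q^d(dv)\propto\exp\Big(n(\mathcal T_qd,v)-\frac n2\|\mathcal T_qv\|^2\Big)\mu^0(dv).\tag{1.2}$$

**Definition 1.** A *rule* is a sequence of Markov kernels that assign a prior $\mu^0$ on $H$ to the data $d$ and a surrogate potential $\tilde q$. The rule is *Gaussian*, or *log-concave*, if all these priors are. It is *blind* if it does not use $\tilde q$. It has *rate* $\epsilon_n$ over a set of triples $(u^\dagger,q,\tilde q)$ if, for every $M_n\to\infty$,
$$\sup\ \mathbb E_0\,\mu_q^d\{v:\|v-u^\dagger\|>M_n\epsilon_n\}\to0,$$
where the supremum is over that set and $\mathbb E_0$ is the expectation under (1.1).

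The posterior (1.2) always uses the true $q$. Only the choice of the prior is made without it.

For diagonal problems, Knapik et al. [11] proved that maximizing the marginal likelihood over the prior regularity is minimax on all Sobolev balls, up to a logarithmic factor. Rousseau and Szabó [14] removed this factor in the direct problem. Castillo [6] gave lower bounds for fixed Gaussian priors.

For non-diagonal problems, Agapiou, Larsson and Stuart [3] obtained rates for fixed Gaussian priors. Gugushvili, van der Vaart and Yan [8] showed that random series priors and Gaussian mixtures adapt, nearly optimally, under a link condition. Giordano and Szabó [7] recently proved adaptation in nonlinear problems, using the marginal likelihood of the exact forward map. Hoffmann and Reiß [9] and Trabs [15] treat operators observed with noise. There the operator is also unavailable for the final inversion, unlike here.

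Jia, Peng and Gao [10] use the priors $\mathcal N(0,\mathcal C^\alpha)$, with $\mathcal C=\mathcal A_0^{-2}$ in this example. They choose $\alpha$ by maximum likelihood in an artificial diagonal problem, so theirs is a blind Gaussian rule. They state the minimax rate up to a logarithmic factor and an arbitrarily small loss in the exponent. They assume that $m$ is self-similar, which is not needed in [11]. This raises two questions. Could a better artificial problem remove that assumption? And how much must it know about $q$? We know of no earlier lower bound for either question.

Our answers cover all Gaussian rules at once.

- For potentials of finite smoothness $k$, Theorems 3.3 and 3.6 identify all attainable families of rates. Theorem 3.7 deduces that adaptation up to regularity $k$ needs no information on $q$. Adaptation on a longer interval needs a surrogate essentially as accurate as the best reconstruction sought, even with log-concave priors.
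- For smooth potentials, Theorem 3.9 shows that a blind Gaussian rule which succeeds on self-similar signals must fail generically. Theorem 3.10 gives two ways to obtain the exact minimax rate.

For the lower bounds we perturb $q$ and $u^\dagger$ together so that $m$ stays fixed, a device familiar from problems with unknown operators [9]. The rule then selects the same prior for all perturbations. This alone proves nothing, because (1.2) does see the perturbation. The main step is to show that the likelihood changes too little to move a concentrated log-concave posterior to more than a small fraction of the new truths.

The upper bounds use a variant of Lepski's method [13], which was used for empirical Bayes in [15]. Our exponential prior is of group lasso type [12]. That heavier tails tolerate oversmoothing is known from [1, 2].

Section 2 fixes notation and assumptions. Section 3 states the results, and Section 4 applies them to three examples. Section 5 concludes. All proofs are in Section 6.

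## 2. Basic settings and assumptions

**Notations:**

- The torus carries normalized Lebesgue measure. We write $\|f\|_t^2=\sum_{\xi\in\mathbb Z^h}\max(1,|\xi|)^{2t}|\hat f(\xi)|^2$ and $\|\cdot\|=\|\cdot\|_0$. The mean zero Sobolev space is $H^t$, and $\mathbb B(x,r)$ is a closed ball of $H$.
- $(\phi_i)$ is the real Fourier basis of $H$, with $\mathcal A_0\phi_i=\omega_i^2\phi_i$ and $1=\omega_1\le\omega_2\le\cdots$. The projection on the $\phi_i$ with $\omega_i\le L$ is $P_L$, and $P_L^\perp=I-P_L$. For $L\ge1$ the rank of $P_L$ is at most $27L^h$.
- We put
$$\nu=h+4,\qquad \sigma(L)=(L^\nu/n)^{1/2},\qquad N_\beta=n^{1/(2\beta+\nu)},\qquad r_n(\beta)=n^{-\beta/(2\beta+\nu)}.$$
Thus $r_n(\beta)=N_\beta^{-\beta}=\sigma(N_\beta)$ is the minimax rate on balls of $H^\beta$. The index $\gamma$ of [10] is $\beta/2$.
- Constants, including those in $\lesssim$ and $\asymp$, do not depend on $n$. Asymptotic inequalities are meant for large $n$.

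### 2.1. Preliminaries

Bias is measured by the interpolation functional
$$\mathcal E_t(L,f)^2=\sum_i\min\{1,(\omega_i/L)^{2t}\}(f,\phi_i)^2.$$
It is a norm in $f$, it is at most $\|f\|$, and it decreases in $t$. For $t,\beta\ge0$,
$$\|P_L^\perp f\|\le\mathcal E_t(L,f)\le L^{-\min(t,\beta)}\|f\|_\beta.\tag{2.1}$$

**Lemma 2.1.** *Let $t\ge2$, $q\ge0$ and $\|q\|_t\le Q$. For $0\le r\le t$, with constants depending only on $t$ and $Q$,*
$$\|\mathcal T_qv\|_{r+2}\asymp\|v\|_r,\qquad\|\mathcal T_qv\|\asymp\|v\|_{-2},\qquad\|\mathcal T_q^2v\|\lesssim\|v\|_{-4},$$
$$\mathcal E_r(L,\mathcal A_qm)\lesssim\mathcal E_r(L,\mathcal A_0m)\qquad(L\ge1).\tag{2.2}$$

Since $h\le3$, we have $\mathbb E\|\eta\|_{-2}^2<\infty$, so $\mathcal T_qd\in H$ almost surely. For $K\ge1$ let
$$|e|_K=K^2\|P_Ke\|_{-2}+\|P_K^\perp e\|\ \ge\ \|e\|.$$

**Lemma 2.2.** *Let $q\ge0$ and $\|q\|_2\le Q$. There is a random variable $W\ge1$ with $\mathbb EW^2\le C(Q)$ such that $|(\mathcal T_q\eta,e)|\le WK^{h/2-2}|e|_K$ for all $K\ge1$ and $e\in H$.*

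A probability measure $\mu$ on $H$ is log-concave if $\mu((1-\lambda)A+\lambda A')\ge\mu(A)^{1-\lambda}\mu(A')^\lambda$ for Borel sets $A,A'$ and $0<\lambda<1$. Gaussian measures are log-concave. A log-concave measure integrates $e^{c\|v\|}$ for some $c>0$, and it remains log-concave after reweighting by a log-concave density [4].

Since $\mathcal T_q$ has dense range, the exponent in (1.2) is at most $C(c,n,q,d)+c\|v\|$ for every $c>0$. So the posterior of a log-concave prior is well defined and log-concave. It is Gaussian if the prior is.

### 2.2. Assumptions

We consider two situations.

**Assumption 1** (finite smoothness). Fix $k\ge2$, $Q,R>0$ and a sequence $\rho_n\in[0,\infty]$. A *rate at $\beta$* is a rate over all triples with
$$\|u^\dagger\|_\beta\le R,\qquad q,\tilde q\ge0,\qquad\|q\|_k,\|\tilde q\|_k\le Q,\qquad\|q-\tilde q\|\le\rho_n.$$
Rules may depend on $k,Q,R$ and $\rho_n$. The surrogate is exact if $\rho_n=0$ and uninformative if $\rho_n=\infty$.

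**Assumption 2** (the setting of [10]). The potential $q\ge0$ is fixed and belongs to $C^\infty(\mathbb T^h)$, and the rule is blind.

## 3. Posterior contraction

In this section $p=2$ refers to Gaussian measures and $p=1$ to log-concave measures.

### 3.1. Lower bounds

A concentrated measure cannot give much mass to many distant places.

**Lemma 3.1.** *Let $\mu$ be Gaussian or log-concave, with $\mu(\mathbb B(x,s))\ge1/2$. Let $w_1,\dots,w_M$ have mutual distances at least $a\ge16s>0$, and suppose that $\mu(\mathbb B(x+w_j,a/8))\ge e^{-D}$ for all $j$. Then $M\le4\exp(2(8s/a)^pD)$.*

The next lemma is the basis of all our lower bounds. Fast contraction for one potential forces a large error for a nearby potential with the same signal.

**Lemma 3.2.** *Let $\|q_0\|_2<\infty$, $\min q_0>0$ and $0\ne m\in H^4$. There is $C_*=C_*(q_0,m)$ with the following property. Let the prior be Gaussian or log-concave and depend only on $d$. Suppose that $s,\delta,K>0$ satisfy*
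$$C_*\le K\le n^{1/9},\qquad C_*s\le\delta\le K^{-2}/C_*,\qquad K^\nu\ge C_*ns^p\delta^{2-p}.\tag{3.1}$$
*Then there is a real trigonometric polynomial $g$, with frequencies in $K<|\xi|\le2K$ and $\|g\|\le\delta$, such that $q=q_0+g$ is positive and*
$$\mathbb E_0\mu_q^d\big(\mathbb B(\mathcal A_qm,\|m\|\delta/32)\big)\le2\,\mathbb E_0\mu_{q_0}^d\big(\mathbb B(\mathcal A_{q_0}m,s)^c\big)+C_*n^{-1/9}+5e^{-K/C_*}.$$

For a sequence $s_n\ge n^{-1/2}$, define
$$\psi_{n,p}(\beta)=r_n(\beta)+s_n+\min\Big\{\rho_n,\ (ns_n^p)^{-\ell/(\nu+(2-p)\ell)}\Big\},\qquad\ell=\max(\beta,k).\tag{3.2}$$

**Theorem 3.3.** *Under Assumption 1, for every Gaussian or log-concave rule there is one sequence $s_n\ge n^{-1/2}$ such that, for all $\beta>0$, every rate $\epsilon_n$ of the rule at $\beta$ satisfies $\epsilon_n\gtrsim\psi_{n,p}(\beta)$.*

In the proof, $s_n$ is the radius of the posterior at a single smooth truth. Making it small increases the last term of (3.2).

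### 3.2. Rules that attain the bounds

We use two families of priors indexed by a frequency $L>1$. Define $t(L)$ by $L^{2t(L)+4}=n$, so that $\sigma(L)=L^{h/2-t(L)}$. For $\sigma(L)<1$ let
$$\Gamma_L=\mathcal N(0,\mathcal C^{t(L)/2}).$$
These are the priors of [10].

For the second family, fix $\kappa\in(0,1]$ and put $L_j=2^jL$. Split $v$ into the blocks $v_0=P_Lv$ and $v_j=(P_{L_j}-P_{L_{j-1}})v$, $j\ge1$. Under $\Pi_{L,\kappa}$ the blocks are independent, with Lebesgue densities proportional to
$$e^{-\lambda_j\|v_j\|},\qquad\lambda_j=2^{j\kappa}L_j^h/\sigma(L).$$
Since $\mathbb E\|v_j\|\le27\cdot2^{-j\kappa}\sigma(L)$, this defines a log-concave measure on $H$.

**Lemma 3.4.** *Let $q\ge0$ and $\|q\|_2\le Q$. Almost surely the following hold for all $L>1$ simultaneously.*

*(i) If the prior is $\Gamma_L$ and $\sigma(L)\le n^{-c_0}$ with $c_0>0$, then*
$$\int\|v-u^\dagger\|\,d\mu_q^d\le C(Q,c_0)\big(\mathcal E_{t(L)}(L,u^\dagger)+W\sigma(L)\big).$$

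*(ii) If the prior is $\Pi_{L,\kappa}$, then for every $K_0\ge L$,*
$$\int\|v-u^\dagger\|\,d\mu_q^d\le C(Q,\kappa)\big(\|P_{K_0}^\perp u^\dagger\|+W^3\sigma(L)(K_0/L)^{\nu+\kappa}\big).$$

The selection of $L$ has four inputs: a potential $q'\in\{0,\tilde q\}$, a floor $K\in[\log n,n^{1/9}]$, a cap $k'\in\{k,\infty\}$ and a tolerance $\theta\ge0$. Let $t'(L)=\min(t(L),k')$ and $\mathcal G=\{2^jK:j\ge0,\ \sigma(2^jK)<1\}$. Define $\hat L=\hat L(q',K,k',\theta)$ as the smallest $L\in\mathcal G$ such that
$$\mathcal E_{t'(L)}(L,P_{L'}\mathcal A_{q'}d)\le24\sigma(L')+\theta\quad\text{for all }L'\in\mathcal G,\ L'\ge L.\tag{3.3}$$
If there is none, put $\hat L=\max\mathcal G$. For $q'=0$ the selection uses only the squared Fourier coefficients of $d$, as does the artificial likelihood of [10].

**Lemma 3.5.** *Let $f=\mathcal A_{q'}m$. For large $n$, the following hold with probability at least $1-2/\log n$.*

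*(i) If $\mathcal E_{t'(K)}(K,f)\le\theta$, then $\hat L=K$.*

*(ii) Let $0<\beta<k'$. Suppose that $\|f-f_0\|\le\theta$, where $\|P_L^\perp f_0\|\le R'L^{-\beta}$ for all $L>0$. Then, with constants depending only on $\beta,k',R'$,*
$$\sigma(\hat L)\lesssim r_n(\beta)+\sigma(K),\qquad\mathcal E_{t'(\hat L)}(\hat L,f)\lesssim r_n(\beta)+\sigma(K)+\theta.$$

**Theorem 3.6.** *Under Assumption 1, let $s_n\ge n^{-1/2}$ be any sequence.*

*(i) There is a rule with values in the family $\mathcal N(0,\mathcal C^\alpha)$ that has rate $\psi_{n,2}(\beta)$ at every $\beta>0$.*

*(ii) If $\rho_n=\infty$, then for each $\kappa\in(0,1]$ there is a blind log-concave rule that has rate $n^\kappa\psi_{n,1}(\beta)$ at every $\beta>0$.*

Thus Theorem 3.3 is sharp up to constants for Gaussian rules. Learning the whole mean and covariance gives no better rates than learning the single parameter $\alpha$. Combining the two theorems gives the range of adaptation.

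**Theorem 3.7.** *Under Assumption 1, the following are equivalent for $B\in(0,\infty)$.*

*(a) Some rule with values in the family $\mathcal N(0,\mathcal C^\alpha)$ has rate $r_n(\beta)$ at every $\beta\in(0,B]$.*

*(b) Some log-concave rule has rate $n^\epsilon r_n(\beta)$ at every $\beta\in(0,B]$, for every $\epsilon>0$.*

*(c) Either $B\le k$, or $\rho_n\lesssim r_n(\beta)$ for every $\beta<B$.*

### 3.3. Smooth potentials and self-similarity

Theorem 3.7 suggests that blind rules should adapt without limit when $q$ is smooth. For Gaussian rules this is false, even when $q$ and $u^\dagger$ do not vary with $n$.

**Definition 3.8.** A blind rule *adapts to regular signals* if it has rate $n^\epsilon r_n(\beta)$, for every $\epsilon>0$, at each single pair $(q,u^\dagger)$ for which $q>0$ is smooth and $|(m,\phi_i)|\asymp\omega_i^{-\beta-2-h/2}$ with $\beta>0$.

Such signals are self-similar in the sense of [10]. So this is weaker than adaptation to self-similar signals.

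**Theorem 3.9.** *Let a blind Gaussian rule adapt to regular signals, and let $\beta>0$. There is a dense $G_\delta$ set of pairs $(q,u^\dagger)$ in $\{q\in C^\infty(\mathbb T^h):q>0\}\times H^\beta$ for which*
$$\limsup_{n\to\infty}\ \mathbb E_0\,\mu_q^d\{v:\|v-u^\dagger\|>n^{-\epsilon}\}=1\qquad\text{for every }\epsilon>0.$$

The obstruction disappears if very fast decay of the signal is excluded, or if the prior has exponential tails.

**Theorem 3.10.** *Under Assumption 2, let $\hat L=\hat L(0,\log n,\infty,0)$. Let $\beta,R,A,\delta>0$ be arbitrary.*

*(i) The Gaussian rule $\Gamma_{\hat L}$ has rate $r_n(\beta)$ over the truths whose signals satisfy*
$$\|P_L^\perp m\|\le RL^{-\beta-2}\quad(L>0),\qquad\|P_L^\perp m\|\ge\delta L^{-A}\quad(L\ge1).\tag{3.4}$$

*(ii) The log-concave rule $\Pi_{\hat L,1}$ has rate $r_n(\beta)$ over the whole ball $\|u^\dagger\|_\beta\le R$.*

Neither rule depends on $q,\beta,R,A$ or $\delta$. Self-similar signals satisfy (3.4) with $A=\beta+2$, whereas here $A$ need not be related to $\beta$.

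**Remark 3.11.** The main theorem of [10] is stated over the intersection of a Sobolev ball and a self-similar class of the same order $\tilde\beta$. Read literally, this set is empty. Self-similarity keeps $\sum_{i\ge N}i^{2\tilde\beta}(m,\phi_i)^2$ bounded away from zero as $N\to\infty$, so the Sobolev series diverges. One of the two conditions must therefore be dropped. Theorem 3.10(i) treats the case where self-similarity is kept, and Theorem 3.9 the case where the Sobolev condition is kept. Our proofs use no result of [10].

## 4. Examples

### 4.1. Example 1: the artificial diagonal problem

The rule of [10] maximizes over $\tilde\alpha\in[0,\log n]$ the likelihood of the model in which the $(d,\phi_i)$ are independent $\mathcal N(0,i^{-1-2\tilde\alpha}+n^{-1})$. Subtracting a constant multiple of $\log\log n/\log n$ from the maximizer gives $\tilde\alpha_n$. The prior is $\mathcal N(0,\mathcal C^{\hat\alpha_n})$ with $\hat\alpha_n=\frac h2(\tilde\alpha_n+\frac12)-1$. If this covariance is not of trace class, any Gaussian prior may be used.

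**Theorem 4.1.** *For any value of the constant, this rule adapts to regular signals. Hence the conclusion of Theorem 3.9 holds for it.*

### 4.2. Example 2: a rough potential and no surrogate

Let $\rho_n=\infty$, and suppose that a Gaussian rule is minimax at some $B>k$. Then $s_n\lesssim r_n(B)$. By Theorems 3.3 and 3.6, its best possible rate at $\beta\le B$ is $n^{-e(\beta)}$, where
$$e(\beta)=\min\Big\{\frac{\beta}{2\beta+\nu},\ \frac{\max(\beta,k)}{2B+\nu}\Big\}.$$
So it is minimax at no other $\beta\ge k$, and it also loses an interval of regularities below $k$. For $h=1$, $k=2$ and $B=10$ the exponents are as follows. The last row is attained up to an arbitrarily small loss.

| $\beta$ | $1/4$ | $1$ | $2$ | $5$ | $10$ |
|---|---|---|---|---|---|
| minimax | $1/22$ | $1/7$ | $2/9$ | $1/3$ | $2/5$ |
| best Gaussian rule | $1/22$ | $2/25$ | $2/25$ | $1/5$ | $2/5$ |
| best log-concave rule | $1/22$ | $1/7$ | $6/35$ | $3/10$ | $2/5$ |

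### 4.3. Example 3: tuning in a coarse model

Let $\rho_n=n^{-\varrho}$ with $0\le\varrho<1/2$. By Theorem 3.7, adaptation on $(0,B]$ is possible exactly when
$$B\le\max\{k,\ \nu\varrho/(1-2\varrho)\}.$$
Refining the surrogate does not enlarge this interval until its error falls below $r_n(k)$. For comparison, replacing $q$ by $\tilde q$ in the inversion itself causes an error $\|\mathcal A_{\tilde q}m-u^\dagger\|\lesssim\rho_n$. Beyond regularity $k$, a model good enough for tuning is thus already good enough for inversion.

## 5. Conclusions

For the elliptic problem (1.1), we have found the limits of selecting a Gaussian prior without the forward operator. Blind selection costs nothing up to the smoothness of the potential, and (3.2) gives the exact cost beyond it. For smooth potentials, the logarithmic factor and the loss in the exponent in [10] can be removed, and self-similarity can be weakened to (3.4). It cannot be dropped for blind Gaussian rules, but it can for a log-concave one.

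The lower bounds do not cover priors built from $q$ itself, or the mixtures in [8], which are not log-concave. For log-concave rules we have matched (3.2) only up to $n^\kappa$ and for $\rho_n=\infty$. The rules of Theorem 3.6 use $k$, $Q$ and $R$. Potentials with $k<2$ and coloured noise are not treated.

## 6. Appendix

Where no confusion can arise, we write $\mathcal T=\mathcal T_q$ and $u=u^\dagger$.

**Proof of Lemma 2.1.** Since $t>h/2$, the Sobolev space of order $t$ is a Banach algebra embedded in $L^\infty$. By interpolation, $\mathcal M_q$ is bounded on $H^r$, uniformly in $0\le r\le t$. For $m=\mathcal Tv$, the equation $\mathcal A_0m=v-\mathcal M_qm$ gives
$$\|m\|_{r+2}\le\|v\|_r+C\|m\|_r,\qquad\|v\|_r\le C\|m\|_{r+2}.$$
As $\mathcal A_q\ge I$, we have $\|m\|\le\|v\|$, and finitely many iterations prove the first estimate.

In particular, $\mathcal T:H\to H^2$ is an isomorphism and $\mathcal T^2:H\to H^4$ is bounded. The next two estimates follow by duality. Finally, $S=\mathcal A_q\mathcal A_0^{-1}$ is bounded on $H$ and on $H^r$. So for $f=\mathcal A_0m$,
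$$\mathcal E_r(L,Sf)\le L^{-r}\|SP_Lf\|_r+\|SP_L^\perp f\|\lesssim\mathcal E_r(L,f).\qquad\square$$

**Proof of Lemma 2.2.** Let $\zeta_i=\omega_i^2(\mathcal T\eta,\phi_i)$. Since $\mathcal T\mathcal A_0$ is bounded, the covariance matrix of these centred Gaussian variables has operator norm at most $C(Q)$. Hence $X_j=\sum_{\omega_i\le2^j}\zeta_i^2$ has mean and variance $\lesssim2^{jh}$. It follows that $W_0^2=\sup_{j\ge0}2^{-jh}X_j$ has expectation $\lesssim1+\sum_j2^{-jh/2}$.

Summing over dyadic blocks and using $h<4$, we get
$$\sum_{\omega_i\le K}\zeta_i^2\lesssim W_0^2K^h,\qquad\sum_{\omega_i>K}\omega_i^{-4}\zeta_i^2\lesssim W_0^2K^{h-4}.$$
Apply the Cauchy–Schwarz inequality to the corresponding two parts of $(\mathcal T\eta,e)=\sum_i\omega_i^{-2}\zeta_i(e,\phi_i)$, and take $W=1+CW_0$. $\square$

**Proof of Lemma 3.1.** Put $\lambda=8s/a\le1/2$.

Let $\mu$ be log-concave. The balls $\mathbb B(x+\lambda w_j,2s)$ are disjoint. Each contains $(1-\lambda)\mathbb B(x,s)+\lambda\mathbb B(x+w_j,a/8)$, so it has measure at least $\frac12e^{-\lambda D}$. Hence $M\le2e^{\lambda D}$.

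Let $\mu$ be Gaussian, with Cameron–Martin norm $\|\cdot\|_{\mathbb H}$ and unit ball $\mathbb H_1$. Borell's inequality [5] implies that $\mu(A+t\mathbb H_1)\ge1-\frac12e^{-t^2/2}$ whenever $\mu(A)\ge1/2$. So $\mathbb B(x,s)+\sqrt{2D}\,\mathbb H_1$ meets every $\mathbb B(x+w_j,a/8)$. This gives points $z_j$ with $\|z_j\|_{\mathbb H}^2\le2D$ and $\|z_j-w_j\|\le a/4$.

The points $\lambda z_j$ are at least $4s$ apart, so the balls $\mathbb B(x+\lambda z_j,s)$ are disjoint. The Cameron–Martin formula and the Cauchy–Schwarz inequality give $\mu(A)^2\le\mu(A+z)e^{\|z\|_{\mathbb H}^2}$. Hence each of these balls has measure at least $\frac14e^{-2\lambda^2D}$, and the bound on $M$ follows. $\square$

**Proof of Lemma 3.2.** Constants depend only on $q_0$ and $m$, and $C_*$ is chosen last. Put $u_0=\mathcal A_{q_0}m$.

*Step 1: many truths with the same signal.* Let $V$ be the space of real trigonometric polynomials with frequencies in $K<|\xi|\le2K$. Its dimension is $N\asymp K^h$, and the squares of its Fourier basis functions sum identically to $N$. So the map $g\mapsto\mathcal M_gm$ on $V$ has operator norm at most $\|m\|_\infty$ and squared Hilbert–Schmidt norm
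$$\sum_{\phi_i\in V}\big(\|\phi_im\|^2-(\phi_i,m)^2\big)\ge(N-1)\|m\|^2\ge N\|m\|^2/2.$$
Therefore the number $N'$ of its singular values that are at least $\|m\|/2$ satisfies $N'\ge N\|m\|^2/(4\|m\|_\infty^2)$.

A ball of radius $\delta$ in dimension $N'$ contains $2^{N'}$ points at mutual distance at least $\delta/2$. We obtain $g_1,\dots,g_M\in V$ with $M\ge e^{c_1K^h}$ and $\|g_j\|\le\delta$, such that the $w_j=\mathcal M_{g_j}m$ are at least $a=\|m\|\delta/4$ apart.

Put $q_j=q_0+g_j$, so that $\mathcal A_{q_j}m=u_0+w_j$. Since $\|g_j\|_\infty\lesssim\|g_j\|_2\le4/C_*$, the $q_j$ are positive, and Lemma 2.1 applies to them with uniform constants.

*Step 2: the likelihoods are close.* Fix $j$ and write $\mathcal T=\mathcal T_{q_0}$ and $\mathcal T'=\mathcal T_{q_j}$. The two posteriors have the same prior, so $d\mu_{q_j}^d\propto e^Fd\mu_{q_0}^d$, where $F$ is the difference of the exponents in (1.2). Using $m=\mathcal Tu_0=\mathcal T'(u_0+w_j)$, we find
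$$F(u_0+e)-F(u_0)=\frac n2\big(e,(\mathcal T^2-\mathcal T'^2)e\big)+n(e,\mathcal T'^2w_j)-\sqrt n\big((\mathcal T-\mathcal T')\eta,e\big).$$
The resolvent identity gives $(z,(\mathcal T-\mathcal T')z')=\int g_j\,\mathcal Tz\,\mathcal T'z'$. The Sobolev spaces of orders $2$ and $4$ are algebras embedded in $L^\infty$. With Lemma 2.1 this yields
$$\|\mathcal T^2-\mathcal T'^2\|\le2\|\mathcal T-\mathcal T'\|\lesssim\|g_j\|_{-2}\le\delta K^{-2},$$
$$\|\mathcal T'^2w_j\|\lesssim\|w_j\|_{-4}\lesssim\|g_j\|_{-4}\|m\|_4\lesssim\delta K^{-4},$$
$$\|(\mathcal T-\mathcal T')\eta\|\lesssim\|g_j\|\,\|\mathcal T'\eta\|\lesssim\delta\|\eta\|_{-2}.$$

Let $G$ be the event that $\|\eta\|_{-2}\le n^{1/18}$ and $\mu_{q_0}^d(\mathbb B(u_0,s))\ge1/2$. On $G$ we have $\|\eta\|_{-2}\le\sqrt nK^{-4}$, because $K\le n^{1/9}$. Also $\delta\le K^{-2}$. So on $G$ the oscillation of $F$ over $\mathbb B(u_0,(1+2\|m\|_\infty)\delta)$ is at most $C_2n\delta^2K^{-4}$.

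This ball contains $\mathbb B(u_0,s)$ and $\mathbb B_j=\mathbb B(u_0+w_j,a/8)$. Restricting the normalizing integral to $\mathbb B(u_0,s)$ gives
$$\mu_{q_j}^d(\mathbb B_j)\le2e^{C_2n\delta^2K^{-4}}\mu_{q_0}^d(\mathbb B_j)\qquad\text{on }G.\tag{6.1}$$

*Step 3: counting.* Fix data in $G$, and call $j$ good if $\mu_{q_j}^d(\mathbb B_j)\ge e^{-K^h}$. By (6.1), Lemma 3.1 applies to $\mu_{q_0}^d$ and the good indices, with $D=2K^h+C_2n\delta^2K^{-4}$. By (3.1),
$$(8s/a)^pD\lesssim(s/\delta)^pK^h+ns^p\delta^{2-p}K^{-4}\le2K^h/C_*.$$
For large $C_*$ there are therefore at most $4e^{c_1K^h/2}$ good indices, and
$$\frac1M\sum_j\mu_{q_j}^d(\mathbb B_j)\le e^{-K^h}+4e^{-c_1K^h/2}\le5e^{-K/C_*}\qquad\text{on }G.$$
By Markov's inequality, $G^c$ has probability at most $2\mathbb E_0\mu_{q_0}^d(\mathbb B(u_0,s)^c)+C_*n^{-1/9}$. The law of $d$ is the same for all $j$. Take expectations, and choose an index $j$ whose term is at most the average. $\square$

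**Proof of Theorem 3.3.** Fix the constant potentials $\tilde q=q_0=Q/2$, so that the prior depends only on $d$. Let $u_0=R\phi_1/2$ and $m=\mathcal T_{q_0}u_0=u_0/(1+Q/2)$. Let $s_n$ be the smallest $s\ge n^{-1/2}$ with $\mathbb E_0\mu_{q_0}^d(\mathbb B(u_0,s)^c)\le1/8$. Let $\epsilon_n$ be a rate at $\beta$.

The bound $\epsilon_n\gtrsim r_n(\beta)$ is standard. Let $N\asymp N_\beta^h$ be the dimension of the span of the $\phi_i$ with $N_\beta<\omega_i\le2N_\beta$. For small $c$, its ball of radius $cr_n(\beta)$ consists of admissible truths. It contains $2^N$ points at mutual distance at least $cr_n(\beta)/2$. For $q=q_0$, the Kullback–Leibler divergences between their data laws are at most $2c^2N_\beta^h$. Fano's inequality, applied to a draw from the posterior, gives the bound.

Since $\|u_0\|_\beta=R/2$ and $\epsilon_n\gtrsim n^{-1/2}$, the definition of $s_n$ gives $\epsilon_n\gtrsim s_n$.

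For the last term of (3.2), take $C_1$ large and $c$ small, and put
$$K=C_1(ns_n^p)^{1/(\nu+(2-p)\ell)},\qquad\delta=c\min(\rho_n,K^{-\ell}).$$
Suppose that $\delta/\epsilon_n\to\infty$ along a subsequence. Along it, $\delta/s_n\to\infty$ and $K^{-\ell}\ge r_n(\beta)\ge r_n(\ell)$, whence $K\le N_\ell\le n^{1/9}$. Moreover $K\ge C_1$, $\delta\le cK^{-2}$ and $ns_n^p\delta^{2-p}\le K^\nu/C_1$. So (3.1) holds with $s=s_n$.

The polynomial $g$ of Lemma 3.2 satisfies
$$\|g\|\le\rho_n,\qquad\|g\|_k\le(2K)^k\delta\le Q/2,\qquad\|\mathcal M_gm\|_\beta\le(2K+1)^\beta\|m\|_\infty\delta\le R/2.$$
Hence $(u_0+\mathcal M_gm,\ q_0+g,\ q_0)$ is an admissible triple. For it, the expected posterior mass within distance $\|m\|\delta/32$ of the truth is at most $1/4+o(1)+5e^{-C_1/C_*}\le1/2$. This contradicts the definition of a rate, so $\epsilon_n\gtrsim\delta$. $\square$

**Proof of Lemma 3.4.** (i) Put $t=t(L)$. Then $L^t=\sqrt nL^{-2}$, and $t\ge h/2+c_0$ because $L\le n$. Let $\hat u$ be the posterior mean and $z=\hat u-P_Lu$. The normal equation for $\hat u$, tested against $z$, reads
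$$Z^2:=n\|\mathcal Tz\|^2+\|z\|_t^2=n(\mathcal TP_L^\perp u,\mathcal Tz)-(P_Lu,z)_t+\sqrt n(\mathcal T\eta,z).$$
Lemma 2.1 gives $L^t|z|_L\lesssim Z$ and $\sqrt n\|\mathcal TP_L^\perp u\|+\|P_Lu\|_t\lesssim L^t\mathcal E_t(L,u)$. With Lemma 2.2 we obtain $Z\lesssim L^t\mathcal E_t(L,u)+WL^{h/2}$. Hence
$$\|\hat u-u\|\le|z|_L+\|P_L^\perp u\|\lesssim\mathcal E_t(L,u)+W\sigma(L).$$
By Lemma 2.1, the posterior covariance is at most a constant times $(n\mathcal A_0^{-2}+\mathcal A_0^t)^{-1}$. The trace of this operator is at most
$$\sum_{\omega_i\le L}\frac{\omega_i^4}n+L^{-2t}\sum_{\omega_i>L}(L/\omega_i)^{h+2c_0}\lesssim\sigma(L)^2.$$
These two bounds prove (i).

(ii) Put $\tau_j=\sigma(L)2^{j(\nu+\kappa)}$, so that $\lambda_j=n\tau_jL_j^{-4}$. Let $J$ be the least index with
$$L_J\ge K_0,\qquad\tau_J\ge\|P_{K_0}^\perp u\|,\qquad2^{J\nu/2}\ge4W.$$
By minimality, and since $2(\nu+\kappa)/\nu<3$, the number $\tau_J$ is at most a constant times the claimed bound. Write $K=L_J$, $\tau=\tau_J$, $\lambda=\lambda_J$ and $D=\lambda\tau=n\tau^2K^{-4}$. Then $4W\sigma(K)\le\tau$ and $D\ge K^h$.

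For $e=v-u$ put
$$x=K^2\|P_Ke\|_{-2}/\tau,\qquad y=\|P_K^\perp v\|/\tau.$$
Then $\|e\|\le|e|_K\le\tau(x+y+1)$, and Lemma 2.2 gives $\sqrt n|(\mathcal T\eta,e)|\le\lambda|e|_K/4$. The likelihood is proportional to $e^{-\Psi}$, where $\Psi=\frac n2\|\mathcal Te\|^2-\sqrt n(\mathcal T\eta,e)$. By Lemma 2.1,
$$cDx^2-\tfrac14D(x+y+1)\le\Psi\le CD(x+y+1)^2.$$

Under the prior, $x$ and $y$ are independent. Since $\sum_{j\le J}\lambda_j\|e_j\|\le2\lambda\|P_Ke\|\le2Dx$, the density of $P_Kv$ divided by its value at $P_Ku$ lies between $e^{-2Dx}$ and $e^{2Dx}$.

The norm $\|v_j\|$ has a gamma law with rate $\lambda_j$, whose shape $n_j$ is the dimension of the block. Also $\sum_jn_j/\lambda_j\lesssim\sigma(L)\le\tau$. So the prior probability of $\{y\le C\}$ is at least $1/2$, and
$$\int e^{Dy/2}\,d\Pi_{L,\kappa}\le\prod_{j>J}\Big(1-\frac{\lambda}{2\lambda_j}\Big)^{-n_j}\le\exp\Big(\lambda\sum_{j>J}\frac{n_j}{\lambda_j}\Big)\le e^{CD}.$$

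Restrict the normalizing integral in (1.2) to $\{x\le1,\ y\le C\}$. Use polar coordinates for the norm $x$ on $P_KH$, whose dimension is $N\le27D$. This gives
$$\int e^{D(x+y)/4}\,d\mu_q^d\le e^{CD}\int_0^\infty Nx^{N-1}e^{-cDx^2+3Dx}\,dx\le e^{C'D},$$
where we used $Nx^{N-1}\le e^{N(x+1)}$. By Jensen's inequality, $\int(x+y)\,d\mu_q^d\le4C'$. Hence $\int\|e\|\,d\mu_q^d\lesssim\tau$. $\square$

**Proof of Lemma 3.5.** For $L\in\mathcal G$ and large $n$, the Gaussian vector $P_L\mathcal A_{q'}\eta$ has dimension at most $27L^h$ and covariance at most $4L^4I$. By Chebyshev's inequality for the $\chi^2$ law, its norm exceeds $12L^{\nu/2}$ with probability at most $L^{-h}$. So with probability at least $1-2/\log n$,
$$\|P_L(\mathcal A_{q'}d-f)\|\le12\sigma(L)\qquad\text{for all }L\in\mathcal G.$$
We work on this event. Suppose that $L^*\in\mathcal G$ satisfies
$$\mathcal E_{t'(L^*)}(L^*,f)\le12\sigma(L^*)+\theta.\tag{6.2}$$
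Then $L^*$ satisfies (3.3), so $\hat L\le L^*$. Taking $L^*=K$ proves (i). In general, (3.3) with $L=\hat L$ and $L'=L^*$ gives
$$\mathcal E_{t'(\hat L)}(\hat L,f)\le(24\sigma(L^*)+\theta)+12\sigma(L^*)+\|P_{L^*}^\perp f\|\le48\sigma(L^*)+2\theta.$$

For (ii), it remains to find $L^*$ satisfying (6.2) with $\sigma(L^*)\lesssim r_n(\beta)+\sigma(K)$. A dyadic decomposition gives
$$\mathcal E_{t'}(L,f_0)\lesssim L^{-\beta}\sum_{0\le j\le\log_2L}2^{j(\beta-t')},\qquad t'=t'(L).$$
Let $c=\min(1/4,k'-\beta)$. If $t'\ge\beta+c$, the right side is $\lesssim L^{-\beta}$. Otherwise $t'=t(L)$, and it is $\lesssim L^{c-t(L)}\le L^{-1/4}\sigma(L)$. So for a large constant $C$, the smallest point $L^*\ge CN_\beta$ of $\mathcal G$ has both required properties. $\square$

**Proof of Theorem 3.6.** Raising $s_n$ to $\sigma(\log n)$, or lowering it to $r_n(k)$, does not increase the order of $\psi_{n,p}(\beta)$. For the second claim, note that the last term of (3.2) is at most $r_n(k)$ when $s_n=r_n(k)$. So we may assume that $s_n=\sigma(K)$ with $\log n\le K\le N_k$. Then $K=(ns_n^2)^{1/\nu}$ and $t(K)\ge k$.

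By Lemma 2.1 there is $\Lambda=\Lambda(k,Q,R)$ such that $\|u\|_r\le R$ with $0\le r\le k$ implies $\|\mathcal A_0m\|_r\le\Lambda$ and $\|m\|_\infty\le\Lambda$.

We work on the event of Lemma 3.5. In each case below, $\sigma(\hat L)$ is at most a fixed negative power of $n$, so Lemma 3.4(i) applies. Since $\mathbb EW^2$ is bounded, Markov's inequality turns the bounds of Lemma 3.4 into rates.

(i) *Case $\rho_n\ge K^{-k}$.* Use $\Gamma_{\hat L}$ with $\hat L=\hat L(0,K,k,\Lambda K^{-k})$.

If $\beta\ge k$, then $\hat L=K$ by (2.1) and Lemma 3.5(i). Moreover $\mathcal E_{t(K)}(K,u)\le R(K^{-\beta}+s_n)$.

If $\beta<k$, then Lemma 3.5(ii) with $f_0=\mathcal A_0m$, together with (2.2), gives
$$\sigma(\hat L)+\mathcal E_{t(\hat L)}(\hat L,u)\lesssim\sigma(\hat L)+\mathcal E_{t'(\hat L)}(\hat L,\mathcal A_0m)\lesssim r_n(\beta)+\sigma(K)+K^{-k}.\tag{6.3}$$
In both cases Lemma 3.4(i) gives the rate $\psi_{n,2}(\beta)$.

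*Case $\rho_n<K^{-k}$.* Use $\Gamma_{\hat L}$ with $\hat L=\hat L(\tilde q,K,\infty,\Lambda\rho_n)$. Since $\|\mathcal A_{\tilde q}m-u\|\le\Lambda\rho_n$, Lemma 3.5(ii) applies with $f_0=u$. It gives
$$\sigma(\hat L)\lesssim r_n(\beta)+s_n,\qquad\mathcal E_{t(\hat L)}(\hat L,u)\lesssim r_n(\beta)+s_n+\rho_n.$$
This suffices for $\beta\le k$. For $\beta>k$, combine it with the bound $\mathcal E_{t(\hat L)}(\hat L,u)\le R(K^{-\beta}+\sigma(\hat L))$ from (2.1).

(ii) Let $K'=(ns_n)^{1/(\nu+k)}$. Then $K\le K'\le N_k$, so $\sigma(K')\le K'^{-k}$. Let $\hat L=\hat L(0,K',k,\Lambda K'^{-k})$. Use $\Pi_{K,\kappa}$ if $\hat L=K'$, and $\Gamma_{\hat L}$ otherwise. For $\Pi_{K,\kappa}$ and $K\le K_0\le n$, the bound of Lemma 3.4(ii) is at most a constant times
$$\|P_{K_0}^\perp u\|+W^3n^\kappa K_0^\nu/(ns_n).\tag{6.4}$$

If $\beta\ge k$, then $\hat L=K'$. Take $K_0=\max\{K,(ns_n)^{1/(\nu+\beta)}\}$ in (6.4).

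If $\beta<k$, then (6.3) holds with $K'$ in place of $K$, and its right side is $\lesssim r_n(\beta)+K'^{-k}$. When $\hat L>K'$, apply Lemma 3.4(i). When $\hat L=K'$, take $K_0=K'$ in (6.4), and use (2.1) and $K'^\nu/(ns_n)=K'^{-k}$. Each case gives the rate $n^\kappa\psi_{n,1}(\beta)$. $\square$

**Proof of Theorem 3.7.** Clearly (a) implies (b).

Assume (b) and $B>k$. Theorem 3.3 with $p=1$ gives $s_n\lesssim n^\epsilon r_n(B)$ for all $\epsilon>0$. Let $k\le\beta<B$. Since $(nr_n(\beta))^{-\beta/(\nu+\beta)}=r_n(\beta)$, we get $(ns_n)^{-\beta/(\nu+\beta)}\ge n^cr_n(\beta)$ for some $c>0$. Theorem 3.3 at $\beta$ then forces $\rho_n\lesssim n^\epsilon r_n(\beta)$ for all $\epsilon>0$. As $\beta$ can be taken arbitrarily close to $B$, (c) follows.

Assume (c), and apply Theorem 3.6(i) with $s_n=r_n(B)$. The last term of (3.2) is $\min(\rho_n,N_B^{-\ell})$. If $B\le k$ or $\beta=B$, it is at most $r_n(B)$. Otherwise it is at most $\rho_n\lesssim r_n(\beta)$. This proves (a). $\square$

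**Proof of Theorem 3.9.** Let $X=\{q\in C^\infty:q>0\}\times H^{\beta+2}$, which is a Baire space. By Lemma 2.1 and the resolvent identity, $(q,m)\mapsto(q,\mathcal A_qm)$ is a homeomorphism of $X$ onto the space in the theorem.

For $\epsilon\in(0,1/2]$ and $n_0\in\mathbb N$, let $U(\epsilon,n_0)$ be the set of $(q,m)\in X$ such that
$$\mathbb E_0\mu_q^d\big(\mathbb B(\mathcal A_qm,n^{-\epsilon})^c\big)>1-\epsilon\quad\text{for some }n\ge n_0.\tag{6.5}$$
It suffices to show that these sets are open and dense. The intersection of all $U(1/j,n_0)$ with $j\ge2$ then has the required property.

*Openness.* Fix $n$ and let $(q_j,m_j)\to(q,m)$. The laws of the data converge in total variation. For fixed $d\in H^{-2}$, the prior does not depend on $j$, and the likelihoods converge pointwise and are bounded by $e^{C\|v\|}$. By Fernique's theorem and dominated convergence, the posteriors converge in total variation. Also $\mathcal A_{q_j}m_j\to\mathcal A_qm$ in $H$. By Fatou's lemma, the left side of (6.5) is lower semicontinuous.

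*Density.* A nonempty open subset of $X$ contains a set $\{q:\|q-q_0\|_l<\tau\}\times O$, where $q_0>0$ is smooth, $l\ge2$, $\tau>0$, and $O$ is nonempty and open. Choose $B>\max(\beta,2)$ so large that $b=\nu/(2B+\nu)$ satisfies $b\le1/9$ and $(l+2)b<\epsilon$.

Signals with $|(m,\phi_i)|\asymp\omega_i^{-B-2-h/2}$ belong to $H^4$ and are dense in $H^{\beta+2}$. Fix one in $O$, and put
$$s=n^{b-1/2}=n^{b/2}r_n(B),\qquad K=n^b,\qquad\delta=K^{-l-1}.$$
Since the rule adapts to regular signals, $\mathbb E_0\mu_{q_0}^d(\mathbb B(\mathcal A_{q_0}m,s)^c)\to0$. Moreover
$$s/\delta=n^{(l+2)b-1/2}\to0,\qquad\delta K^2\to0,\qquad K^\nu/(ns^2)=n^{(\nu-2)b}\to\infty.$$
So Lemma 3.2 applies with $p=2$ for large $n$, and its right side tends to zero. The polynomial it provides has $\|g\|_l\le2^l/K\to0$, while $\|m\|\delta/32>n^{-\epsilon}$ for large $n$. Hence, for large $n$, the pair $(q_0+g,m)$ lies both in the given open set and in $U(\epsilon,n_0)$. $\square$

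**Proof of Theorem 3.10.** Let $f=\mathcal A_0m$. We have $\|P_L^\perp f\|\lesssim L^{-\beta}$, by dyadic summation in case (i) and by Lemma 2.1 in case (ii). By Lemma 3.5(ii), with probability tending to one,
$$\sigma(\hat L)+\mathcal E_{t(\hat L)}(\hat L,f)\lesssim r_n(\beta).\tag{6.6}$$
Suppose that also $\hat L\ge n^c$ for a fixed small $c>0$. Then $t(\hat L)\le1/c$. Since $q$ is smooth, (2.2) applies with $t=1/c$ and gives
$$\mathcal E_{t(\hat L)}(\hat L,u)\lesssim r_n(\beta).\tag{6.7}$$

(i) By (3.4) and (6.6), $\delta\hat L^{-A}\le\|P_{\hat L}^\perp f\|\lesssim r_n(\beta)$. So $\hat L\ge n^c$ for some $c=c(\beta,A)>0$, and (6.7) holds. Lemma 3.4(i) finishes the proof.

(ii) Choose $c>0$ with $n^{2c(\nu+1)-1/2}\le r_n(\beta)$. If $\hat L\ge n^c$, use (6.7) and Lemma 3.4(ii) with $K_0=\hat L$.

Otherwise take $K_0=n^{2c}$. Then
$$\sigma(\hat L)(K_0/\hat L)^{\nu+1}\le n^{-1/2}K_0^{\nu+1}\le r_n(\beta).$$
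By (2.1), (2.2) and (6.6),
$$\|P_{K_0}^\perp u\|\lesssim\mathcal E_{1/c}(K_0,f)\le(\hat L/K_0)^{1/c}\|f\|+\|P_{\hat L}^\perp f\|\lesssim n^{-1}+r_n(\beta).$$
Lemma 3.4(ii) again gives the rate $r_n(\beta)$. $\square$

**Proof of Theorem 4.1.** A regular signal satisfies $|(m,\phi_i)|\asymp i^{-1/2-\tilde\beta}$ with $\tilde\beta=(\beta+2)/h$. For such coefficients, the maximizer of the diagonal likelihood over $[0,\log n]$ converges to $\tilde\beta$ in probability. This follows from [11, Lemma 2.1(i),(iii) and Theorem 2.2], in the arXiv numbering; the signs of the coefficients do not affect the law of the maximizer.

Hence $2\hat\alpha_n\to\beta+h/2$ in probability. With probability tending to one, the prior is therefore $\Gamma_L$ with $L=N_\beta n^{o_P(1)}$. By Lemma 2.1, $u\in H^{\beta'}$ for all $\beta'<\beta$. Lemma 3.4(i) and (2.1) now give the rate $n^\epsilon r_n(\beta)$ for every $\epsilon>0$. $\square$
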